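# On the limits of biased compression without error feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed compressed gradient descent (DCGD) with the Top-$k$ sparsifier can diverge even when all workers share a minimizer. The standard remedies, error feedback and unbiased compression, change what the workers send. We determine which compressors need a remedy, and how much the server can repair on its own.

To each contractive compressor on $\mathbb R^d$, $d\ge3$, we attach its *projective bias* $b$. It vanishes exactly when the mean of the compressor is a linear map up to a positive rescaling of each output. For every deterministic homogeneous compressor, we prove that any algorithm seeing only the aggregate of the compressed gradients has an error floor $\Omega(b^2LR^2/\log^2d)$ on overparameterized least squares, however long it runs. Here $L$ is the smoothness constant and $R$ bounds the distance to a solution. For randomized compressors, the same floor holds for all linear server updates.

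Conversely, preconditioned DCGD reaches $\mathcal O(\delta^2b^2LR^2)$, where $\delta$ is the contraction parameter. Both bounds are attained by compressors with $\delta\le2$, so the logarithm cannot be removed. Finally, every homogeneous compressor with $b>0$ makes DCGD diverge exponentially with just three workers. The main tool is a quantitative form of the fundamental theorem of projective geometry.

## 1 Introduction

### 1.1 Problem formulation

We study the distributed problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\sum_{i=1}^n w_if_i(x)\Big],\qquad w_i>0,\quad \sum_{i=1}^n w_i=1,\tag{1}$$

where worker $i$ holds $f_i$. Let $\mathcal F(L,R)$ be the class of problems (1), with any number of workers, in which every $f_i$ is convex and $L$-smooth and all $f_i$ share a minimizer $x^\star$ with $\|x^\star\|\le R$. This is the overparameterized regime. We write $f^\star=f(x^\star)$ and start all methods at $x^0=0$.

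A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a *contractive compressor*, written $\mathcal C\in\mathbb B(\delta)$, if

$$\mathbf E\|\mathcal C(v)-v\|^2\le(1-1/\delta)\|v\|^2\qquad\text{for all }v.$$

Its mean is $m(v):=\mathbf E\,\mathcal C(v)$. We call $\mathcal C$ *homogeneous* if $m(tv)=t\,m(v)$ for all $t\in\mathbb R$. Examples are Top-$k$ with ties broken by index, scaled sign, and all unbiased compressors after scaling.

### 1.2 Communication model

In each round the server broadcasts a point $x$ and receives

$$g(x):=\sum_{i=1}^n w_i\,\mathcal C_i(\nabla f_i(x)),\qquad\text{with mean}\qquad V(x):=\sum_{i=1}^n w_i\,m(\nabla f_i(x)).\tag{2}$$

The $\mathcal C_i$ are fresh independent copies of $\mathcal C$. This describes stateless workers that compress their gradients and send them through secure aggregation [4]. The server may know $n$, the weights, $L$, $R$ and $\mathcal C$.

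A server is *linear* if each query, and the output, is a fixed affine function of the aggregates received so far. This covers

$$x^{k+1}=x^k-\eta_k\,g(x^k)\tag{DCGD}$$

with any preset stepsizes, as well as momentum, iterate averaging and fixed preconditioners.

Horváth's dissertation [1] shows that DCGD converges linearly on strongly convex problems in $\mathcal F(L,R)$ in two cases: when $n=1$ (Chapter 4, based on [2]), and when $\mathcal C$ is unbiased (Chapter 5, based on [3]). It also shows that Top-$k$ with $k<d/2$ can make DCGD diverge. It repairs this either by error feedback or by an *induced* unbiased compressor.

We ask how far the positive results extend. Which other compressors work in model (2)? For those that do not, could a better server make up for the bias?

## 2 Contributions

### 2.1 One parameter for all compressors

We introduce the projective bias $b$. Compressed gradients can cancel at a non-optimal point once the local condition numbers pass a threshold, and we show that this threshold lies between $1/b^2$ and $\mathcal O(\log^2d/b^2)$ (Section 4). The result holds for every contractive compressor, with absolute constants and no continuity or symmetry assumption.

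### 2.2 A lower bound for every server

We turn such a cancellation into two problems that produce the same expected aggregate at every point. This gives the error floor $\Omega(b^2LR^2/\log^2d)$. Preconditioned DCGD achieves $\mathcal O(\delta^2b^2LR^2)$ (Section 5).

### 2.3 Sharpness

Top-$k$ attains the upper bound. The lower bound is attained by the mean of a sparsifier with a log-uniform random threshold. This sparsifier has $b\ge1/5$, yet DCGD converges linearly with it up to condition number of order $\log^2d$ (Section 6).

### 2.4 A universal three-worker counterexample

Every homogeneous compressor with $b>0$ makes DCGD diverge with three workers (Section 7). Table 1 compares these results with the earlier examples.

| Result | Compressors | Conclusion | Shared minimizer | Workers |
|---|---|---|---|---|
| [1, 2] | Top-1, $d=3$ | DCGD diverges | yes | 3 |
| [1, 2] | Top-$k$, $k<d/2$ | DCGD diverges | yes | $\binom dk$ |
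| [1, 2] | deterministic, with an assumed cancellation | DCGD stalls | no | varies |
| **Theorem 7.1** | all homogeneous with $b>0$ | DCGD diverges | yes | 3 |
| **Theorem 5.1** | all homogeneous with $b>0$ | error floor for every server (linear if $\mathcal C$ is randomized) | yes | $\le d+1$ |

*Table 1: Negative results in model (2).*

## 3 Related work

### 3.1 Counterexamples

Besides [1, 2], Karimireddy et al. [5] give problems on which sign-based methods fail. Similar instabilities were found much earlier in adaptive filtering. Sethares et al. [6] destabilize the signed-regressor LMS algorithm, and Sethares [7] treats a broad class of nonlinearities applied to the regressor. The matrix $\sum_i m(a_i)a_i^\top$ in our proof of Theorem 7.1 is the analogue of their excitation matrix. These works each concern a fixed update rule. We are not aware of an earlier classification of all compressors, or of a lower bound in terms of the distance from the good ones.

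### 3.2 Worst-case theory

Ajalloeian and Stich [8] analyze SGD with biased gradients. Thomsen et al. give tight rates for compressed methods with one worker [9] and for error feedback with several [10]. Huang et al. [11] prove lower bounds for compressed distributed optimization. These results concern the worst compressor in a class, whereas our lower bounds hold for each given compressor.

### 3.3 Almost linear maps

Two of our ingredients come from the theory of twisted Hilbert spaces. Lemma B.1 is a relative-error version of the logarithmic estimate of Enflo, Lindenstrauss and Pisier [12]. The compressor of Section 6 is built from the Kalton–Peck map [13], which we estimate by the interpolation argument of Rochberg and Weiss [14].

Cuesta and Wolf [15] and Cuesta [16] use related tools for maps that nearly preserve inner products. We have no metric information of that kind. The new step is to obtain approximate additivity from convex dependence alone, with dimension-free constants.

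## 4 Projective bias

From now on $d\ge3$ and $\mathcal C\in\mathbb B(\delta)$. The unit sphere is $\mathbb S$, and $c,C>0$ and the constants in $\mathcal O(\cdot)$ are absolute. Put $\gamma:=\delta^{-1/2}$. Jensen's inequality gives $\|m(v)-v\|^2\le(1-1/\delta)\|v\|^2$, and hence

$$\langle m(v),v\rangle\ge\gamma\|m(v)\|\|v\|,\qquad \frac{\|v\|}{2\delta}\le\|m(v)\|\le2\|v\|.\tag{3}$$

We also have $\mathbf E\|\mathcal C(v)\|^2\le4\|v\|^2$.

### 4.1 Definition and examples

Two kinds of bias are harmless under overparameterization. The server can undo a fixed linear distortion, and a positive rescaling of a message only reweights the workers. The next definition measures what is left.

**Definition 4.1 (Projective bias).**

$$b=b(\mathcal C):=\inf_{P\in\mathbb R^{d\times d}}\ \sup_{v\ne0}\ \min_{\lambda\ge0}\frac{\|\lambda Pm(v)-v\|}{\|v\|}.$$

Taking $P=I$ shows that $b^2\le1-1/\delta$.

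**Lemma 4.2.** *If $b<\gamma/6$, the infimum is attained by a matrix with $\|P\|=1$ and $\|P^{-1}\|\le12\delta$. In particular, $b=0$ if and only if $m(v)=\lambda(v)Av$ for an invertible matrix $A$ and a positive function $\lambda$.*

Thus $b=0$ for scaled unbiased compressors, including induced ones. It also vanishes for the biased random sparsifier of [2], whose mean is a diagonal linear map.

On the other hand, $b>0$ whenever two non-parallel vectors have the same mean. This is the case for Top-$k$ with $k<d$, for scaled sign, and for biased rounding. It is also positive for adaptive random sparsification, where $m(v)_j=v_j|v_j|/\|v\|_1$. That map preserves the coordinate axes and the direction $(1,\dots,1)$, which would force $A$ to be a multiple of $I$.

### 4.2 Cancellation

Every nonzero local gradient makes an acute angle with $x-x^\star$, so the uncompressed gradients never cancel. Their compressed versions may.

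**Definition 4.3 (Cancellation margin).** A *cancellation with margin $t$* consists of a unit vector $x$, nonzero vectors $v_1,\dots,v_n$ and weights $w_i>0$ such that

$$\sum_i w_i\,m(v_i)=0\qquad\text{and}\qquad\langle v_i,x\rangle>t\|v_i\|\ \text{ for all }i.\tag{4}$$

Let $\tau=\tau(\mathcal C)$ be the supremum of all such $t\ge0$, with $\tau=0$ if there is none.

By Carathéodory's theorem we can always take $n\le d+1$ and $\sum_iw_i=1$.

**Theorem 4.4 (Main).** *Every contractive compressor on $\mathbb R^d$, $d\ge3$, satisfies*

$$\frac{c\,b}{\log d}\le\tau\le b.$$

The upper bound is elementary. For the lower bound, we construct a continuous approximate inverse of $m$ and apply the following geometric result.

**Theorem 4.5 (Stability of projective maps).** *Let $d\ge3$ and $\varepsilon>0$. Let $p:\mathbb S\to\mathbb S$ be continuous and odd. Suppose that $\operatorname{dist}(0,\operatorname{conv}p(Y))\le\varepsilon$ for every finite $Y\subset\mathbb S$ with $0\in\operatorname{conv}Y$. Then there is an invertible matrix $P$ such that*

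$$\Big\|p(y)-\frac{Py}{\|Py\|}\Big\|\le C\varepsilon\log d\qquad\text{for all }y\in\mathbb S.$$

**Corollary 4.6 (Critical condition number).** *Let $b>0$, and consider smooth strongly convex $f_i$ with a common minimizer $x^\star$.*

1. *If every $f_i$ has condition number below $1/\tau^2$, and in particular if it is below $1/b^2$, then $V$ vanishes only at $x^\star$.*
2. *There are at most $d+1$ quadratics, each with condition number at most $16/\tau^2=\mathcal O(\log^2d/b^2)$, for which $V(0)=0$ and $x^\star\ne0$.*

*Proof.* 1. Let $r=x-x^\star\ne0$ and $v_i=\nabla f_i(x)$. If $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, the standard coercivity inequality gives

$$\langle v_i,r\rangle\ge\frac{\mu_iL_i\|r\|^2+\|v_i\|^2}{\mu_i+L_i}\ge\sqrt{\mu_i/L_i}\,\|v_i\|\|r\|.$$

So $V(x)=0$ would be a cancellation with margin above $\tau$.

2. Take (4) with $t=\tau/2$, and put $u_i=v_i/\|v_i\|$ and $c_i=\langle u_i,x\rangle$. The matrix

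$$H_i=\frac{\|v_i\|}{c_i}\,(I+u_iu_i^\top-xx^\top)$$

satisfies $H_ix=v_i$. The extreme eigenvalues of the bracket are $1\pm\sqrt{1-c_i^2}$, so its condition number is at most $4/c_i^2$. Use $f_i(z)=\frac12(z+x)^\top H_i(z+x)$. ∎

For a deterministic compressor, homogeneous or not, DCGD never leaves its starting point on the problem in part 2.

## 5 The error floor

### 5.1 Lower bound

**Theorem 5.1.** *Let $\mathcal C$ be homogeneous with $b>0$. There are two least-squares problems in $\mathcal F(L,R)$, with the same weights and at most $d+1$ workers, whose maps $V$ agree on all of $\mathbb R^d$ and which have the following property.*

*Suppose that $\mathcal C$ is deterministic and the server is arbitrary, or that $\mathcal C$ is randomized and the server is linear. Then after any number of rounds, on at least one of the two problems, the output $\hat x$ satisfies*

$$\mathbf Ef(\hat x)-f^\star\ge\frac{\tau^2}{8}LR^2\ge\frac{c\,b^2}{\log^2d}\,LR^2.$$

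*Proof.* Take (4) with $t=\tau/2$. By homogeneity we may assume $\|v_i\|=1$. Put $c_i=\langle v_i,x\rangle>t$ and

$$f_i^\pm(z)=\frac{Lt}{2c_i}\langle v_i,z\mp Rx\rangle^2.$$

These functions are convex and $L$-smooth, and they vanish at $\pm Rx$. By homogeneity,

$$V^\pm(z)=Lt\sum_i\frac{w_i}{c_i}\langle v_i,z\rangle\,m(v_i)\ \mp\ LtR\sum_iw_i\,m(v_i).$$

The last sum is zero, so $V^+=V^-$, and this map is linear. Moreover, for every $z$,

$$f^+(z)+f^-(z)=Lt\sum_i\frac{w_i}{c_i}\big(\langle v_i,z\rangle^2+R^2c_i^2\big)\ge t^2LR^2.\tag{5}$$

If $\mathcal C$ is deterministic, $\hat x$ has the same law on both problems, and (5) finishes the proof.

Now let the server be linear. Since $V$ is linear, induction shows that each query, and the output, has the same expectation on both problems. Apply Jensen's inequality and then (5) at $z=\mathbf E\hat x$. ∎

**Remark 5.2 (Randomized compressors and arbitrary servers).** Suppose that the queries have norm at most $\rho$ and that each aggregate is observed with independent $\mathcal N(0,s^2I)$ noise, for some $s>0$. Then half of the bound holds for every $K$-round server, once there are enough workers.

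To see this, split each worker into $N$ copies of weight $w_i/N$. Then $\mathbf E\|g(z)-V(z)\|\le2L(\rho+R)/\sqrt N$. Two Gaussians with covariance $s^2I$ have total variation distance at most $1/s$ times the distance between their means. The two transcripts are therefore within total variation distance $4KL(\rho+R)/(s\sqrt N)$. For large $N$ the outputs can be coupled to agree with probability at least $1/2$, and (5) applies.

### 5.2 Upper bound

**Theorem 5.3.** *For every $\mathcal C\in\mathbb B(\delta)$ there are a matrix $P$ and a stepsize $\eta$, depending only on $\mathcal C$ and $L$, with the following property. On every problem in $\mathcal F(L,R)$, a fixed weighted average $\bar x^K$ of the first $K$ iterates of*

$$x^{k+1}=x^k-\eta P\,g(x^k)$$

*satisfies*

$$\mathbf Ef(\bar x^K)-f^\star\le C\Big(\frac{\delta^4}{K}+\delta^2b^2\Big)LR^2.$$

*If in addition $f$ is $\mu$-strongly convex and $384\,\delta^2b^2\le\mu/L$, then $\mathbf E\|x^K-x^\star\|^2\le\big(1-\frac{c\mu}{\delta^4L}\big)^KR^2$.*

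**Interpretation.** The linear convergence that [1] proves for unbiased compressors extends, after preconditioning, to every compressor with $b=0$. Among homogeneous compressors, these are the only ones with which a linear server can solve all problems in $\mathcal F(L,R)$. If the compressor is deterministic, nonlinear servers do not enlarge this class.

## 6 Both bounds are attained

### 6.1 Greedy sparsification

**Example 6.1.** For Top-$k$ with $k<d$ we have $\tau=b=\sqrt{1-k/d}$.

Indeed, $\delta=d/k$ gives $b\le\sqrt{1-k/d}$. For $0<s<1$, the vectors $(\pm\mathbf 1_k,\ s\mathbf 1_{d-k})$ have opposite images. Take $x$ proportional to $(0,\mathbf 1_{d-k})$ and let $s\to1$ to get $\tau\ge\sqrt{1-k/d}$.

By Theorems 5.1 and 5.3, the best achievable error for $k\ge d/2$ is $\Theta(b^2LR^2)$.

### 6.2 Sparsification with a log-uniform threshold

**Definition 6.2.** Draw $U$ uniformly from $[0,1]$. The compressor $\mathcal C_{\log}$ keeps the coordinates with $|v_j|\ge d^{-U}\|v\|$ and sets the others to zero. Its mean is

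$$m_{\log}(v)_j=v_j\Big(1-\frac{\log(\|v\|/|v_j|)}{\log d}\Big)_+.$$

**Theorem 6.3.**

1. *$\mathcal C_{\log}$ is homogeneous and belongs to $\mathbb B(2)$. It has $b\ge1/5$ and $\tau\le6/\log d$.*
2. *Consider a problem in $\mathcal F(L,R)$ where $f$ is $\mu$-strongly convex and $\kappa:=L/\mu\le(\log d)^2/144$. DCGD with $\mathcal C_{\log}$ and stepsize $1/(4L\kappa)$ satisfies*
$$\mathbf Ef(x^K)-f^\star\le\Big(1-\frac1{16\kappa^2}\Big)^K(f(x^0)-f^\star).$$
3. *The deterministic compressor $m_{\log}$ also satisfies part 1. With it, some server achieves*
$$f(\hat x)-f^\star\le C\Big(\frac1K+\frac1{\log^2d}\Big)LR^2$$
*on all of $\mathcal F(L,R)$ after $K$ rounds.*

The dependence on $d$ in Theorem 4.4, Corollary 4.6 and Theorem 5.1 is therefore optimal.

## 7 Divergence with three workers

**Theorem 7.1.** *Let $\mathcal C$ be homogeneous with $b>0$. There are vectors $a_1,a_2,a_3,x^\star$ and a number $\rho>0$ with the following property. For $f_i(x)=\frac12\langle a_i,x-x^\star\rangle^2$ and equal weights, $f(x^0)>0$, and DCGD with any positive stepsizes satisfies*

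$$\mathbf Ex^K-x^\star=\prod_{k<K}(1+\rho\eta_k)\,(x^0-x^\star),\qquad \mathbf Ef(x^K)\ge\prod_{k<K}(1+\rho\eta_k)^2f(x^0).$$

*If $\mathcal C$ is deterministic, the same holds for a strongly convex quadratic problem with three workers.*

**Remark 7.2 (Three is minimal).** The conclusion requires $V(x)=-\rho r$ at a non-optimal point $x$, where $r=x-x^\star$. It can fail with two workers or in two dimensions.

* Top-$k$ is odd, and it is monotone because it is a nearest-point map. Hence $\langle m(v_1)+m(v_2),v_1+v_2\rangle\ge0$. With two workers this gives $\langle V(x),\nabla f(x)\rangle\ge0$, while $\langle r,\nabla f(x)\rangle>0$.
* For Top-1 in $\mathbb R^2$, assume by symmetry that $r_1\ge|r_2|$. Every nonzero $\nabla f_i(x)$ has positive inner product with $r$, so its first coordinate is positive whenever it is kept. Hence $V(x)_1\ge0$ for any number of workers.

## 8 Concluding remarks

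For homogeneous compressors in model (2), the convergence theory of DCGD extends beyond unbiasedness only by a fixed linear distortion and a rescaling of each message. For fixed $\delta$, the projective bias determines the achievable accuracy up to a factor $\log^2d$, and both ends of that range occur.

Three limitations remain. We have not optimized the powers of $\delta$ in Theorem 5.3. Our error floor does not cover randomized compressors combined with a nonlinear server that sees noiseless aggregates. Protocols outside (2), in which the server sees individual messages or the workers compress something other than their gradient, are not covered either.

# Appendices

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

Let $P$ be a matrix for which the supremum in Definition 4.1 is at most $\gamma/6$. It is invertible, since a vector orthogonal to its range would give the value 1.

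Let $A=P^{-1}$ have extreme singular values $\sigma_1\ge\sigma_d$. Take a unit right singular vector $e$ for $\sigma_1$ and a unit left singular vector $e'$ for $\sigma_d$, with $\langle e,e'\rangle\ge0$. Put $v=e'+\frac\gamma2e$, so that $1\le\|v\|\le\frac32$.

Let $v'$ be the projection of $v$ onto the ray through $Pm(v)$. Then $\|v'\|\le\frac32$ and $\|v'-v\|\le\frac\gamma4$. It follows that $\langle v',e\rangle\ge\frac\gamma4$ and $\|Av'\|\ge\frac\gamma4\sigma_1$. Since $Av'$ is a positive multiple of $m(v)$, (3) gives

$$\gamma\|Av'\|\le\langle Av',v\rangle\le\tfrac32\sigma_d+\tfrac\gamma2\|Av'\|.$$

Hence $\sigma_1/\sigma_d\le12/\gamma^2=12\delta$.

A minimizing sequence normalized by $\|P\|=1$ therefore has an invertible limit point. For each fixed $v$, the ratio in Definition 4.1 is continuous at invertible $P$, so this limit point attains $b$. ∎

### A.2 Proof of Theorem 4.4

**Upper bound.** Suppose (4) holds with $t>b$. Choose $P$ and $\lambda_i\ge0$ with $\|\lambda_iPm(v_i)-v_i\|\le t\|v_i\|$. Then $\langle Pm(v_i),x\rangle>0$ for every $i$, which contradicts $\sum_iw_im(v_i)=0$.

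**Lower bound.** Fix $t>\tau$. We show that $b=\mathcal O(t\log d)$, using Theorem 4.5. Since $b\le1$, we may assume $t<1/100$.

*Step 1: sources.* For $x\in\mathbb S$, let $\mathcal K(x)$ be the set of all nonempty finite sums $\sum_iw_im(v_i)$ with $w_i>0$ and $\langle v_i,x\rangle>t\|v_i\|$. It is closed under addition and positive scaling. Since $t>\tau$, it does not contain 0.

Call $u\in\mathbb S$ a *source* of $y\ne0$ if $y\in\mathcal K(x)$ for every $x\in\mathbb S$ with $\langle u,x\rangle>2t$. For example, $v/\|v\|$ is a source of every positive multiple of $m(v)$.

If $u_i$ is a source of $y_i$, then

$$0\in\operatorname{conv}\{y_i\}\quad\Longrightarrow\quad\operatorname{dist}(0,\operatorname{conv}\{u_i\})\le2t.\tag{6}$$

Otherwise some unit $x$ would satisfy $\langle u_i,x\rangle>2t$ for all $i$, and this would give $0\in\mathcal K(x)$. In particular, sources $u$ of $y$ and $u'$ of $-y$ satisfy $\|u+u'\|\le4t$.

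*Step 2: every nonzero vector has a source.* Let $r=\frac12\min\{t,\gamma\}$, and let $\mathcal U\subset\mathbb S$ be a finite set whose open $r$-balls cover $\mathbb S$. The map

$$\tilde m(z)=\sum_{u\in\mathcal U}(r-\|z-u\|)_+\,m(u),\qquad z\in\mathbb S,$$

is continuous, and $\langle\tilde m(z),z\rangle>0$ by (3). So $\tilde m/\|\tilde m\|$ is homotopic to the identity of $\mathbb S$, and is therefore onto.

For $u\in\mathcal U$, let $Q_u$ be the convex cone generated by $\{m(u'):u'\in\mathcal U,\ \|u'-u\|\le t\}$. These finitely many cones are closed, and by the previous paragraph they cover $\mathbb R^d$. The vector $u$ is a source of every nonzero element of $Q_u$.

Thus every $y\ne0$ has a source. Comparing with a source of $-y$ shows that any two sources of $y$ are within $8t$ of each other.

*Step 3: a continuous choice.* Each $y\in\mathbb S$ has an open neighborhood $O_y$ in $\mathbb S$ that meets only those cones $Q_u$ that contain $y$. Every $y'\in O_y$ then shares a source with $y$. So any source of $y'$ is within $16t$ of any source of $y$.

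Take a partition of unity $\psi_j$ subordinate to a finite subcover $O_{y_j}$, and let $u_j$ be a source of $y_j$. Put $p_1(y)=\sum_j\psi_j(y)u_j$. Every source $u$ of $y$ satisfies

$$\|p_1(y)-u\|\le16t,\qquad\|p_1(-y)+u\|\le20t.$$

Let $p(y)$ be the unit vector in the direction of $p_1(y)-p_1(-y)$. Then $p$ is continuous and odd, and $p(y)$ is within $36t$ of every source of $y$.

By (6), $p$ satisfies the hypothesis of Theorem 4.5 with $\varepsilon=38t$. Applying its conclusion at $y=m(v)/\|m(v)\|$ gives

$$\Big\|\frac v{\|v\|}-\frac{Pm(v)}{\|Pm(v)\|}\Big\|=\mathcal O(t\log d)\qquad\text{for all }v\ne0.$$

Letting $t\downarrow\tau$ completes the proof. ∎

## B Stability of projective maps

### B.1 Linearizing an almost additive map

The dyadic argument below follows [12].

**Lemma B.1.** *Let $H:\mathbb R^{d-1}\to\mathbb R^{d-1}$ be a Borel map that vanishes only at 0. Suppose that $H(tv)=tH(v)$ for all $t\in\mathbb R$, and that*

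$$\|H(v+w)-H(v)-H(w)\|\le\epsilon\,(\|H(v)\|+\|H(w)\|).\tag{7}$$

*Let $h=\lceil2\log_2d\rceil$ and $\rho=(1+\sqrt2\epsilon)^h-1$. Then there is a linear map $P$ with $\|Pv-H(v)\|\le\rho\|H(v)\|$ for all $v$.*

*Proof.* Each $v$ imposes a closed convex constraint on $P$, and the constraints for a basis define a compact set. By Helly's theorem, it suffices to satisfy the constraints for any $2^h\ge(d-1)^2+1$ vectors $v_i$.

Suppose this is impossible. Separating the subspace $\{(Pv_i)_i\}$ from the product of the constraint balls gives vectors $z_i$ with

$$\sum_iz_iv_i^\top=0,\qquad\sum_i\langle z_i,H(v_i)\rangle>\rho\sum_i\|z_i\|\|H(v_i)\|.\tag{8}$$

If $z_i=0$ or $v_i=0$, set both to zero. Otherwise, multiply $v_i$ and divide $z_i$ by the same positive number so that $\|z_i\|=\|H(v_i)\|$. Neither change affects (8). Put $\sigma^2=\sum_i\|z_i\|^2$.

Let $\zeta_i$ be independent standard Gaussians, and write $S_I=\sum_{i\in I}\zeta_iv_i$. Let $Y_j=\sum_IH(S_I)$, where $I$ runs over the dyadic blocks of length $2^j$. The summands of $Y_j$ are independent and symmetric, so $\mathbf E\|Y_j\|^2=\sum_I\mathbf E\|H(S_I)\|^2$.

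Similarly, $Y_{j+1}-Y_j$ is a sum of independent symmetric terms $H(S_I+S_{I'})-H(S_I)-H(S_{I'})$. By (7),

$$\mathbf E\|Y_{j+1}-Y_j\|^2\le2\epsilon^2\,\mathbf E\|Y_j\|^2.$$

Since $\mathbf E\|Y_0\|^2=\sigma^2$, induction gives $(\mathbf E\|Y_h-Y_0\|^2)^{1/2}\le\rho\sigma$.

By the first part of (8), the jointly Gaussian vectors $Z=\sum_i\zeta_iz_i$ and $\sum_i\zeta_iv_i$ are uncorrelated, hence independent. So $\mathbf E\langle Z,Y_h\rangle=0$, and

$$\sum_i\langle z_i,H(v_i)\rangle=\mathbf E\langle Z,Y_0-Y_h\rangle\le\rho\sigma^2.$$

This contradicts (8). ∎

### B.2 Proof of Theorem 4.5

We may assume that $\varepsilon\log d$ is below a small absolute constant, since otherwise $P=I$ works. Extend $p$ to nonzero vectors by $p(y)=p(y/\|y\|)$. By the Borsuk–Ulam theorem, $p$ is onto $\mathbb S$.

We write $\|u\wedge v\|$ and $\|u\wedge v\wedge w\|$ for the area and the volume spanned by the vectors. The symbol $\mathcal O(\varepsilon)$ also denotes a vector of that norm.

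**Step 1: an affine chart.** Let $y_1,y_2,y_3$ be nonzero and linearly dependent. After sign changes, some convex combination of the $p(y_i)$ has norm at most $\varepsilon$. One of its coefficients is at least $1/3$, so

$$\|p(y_1)\wedge p(y_2)\wedge p(y_3)\|\le3\varepsilon.\tag{9}$$

Fix $y_0\in\mathbb S$ and put $a=p(y_0)$. By hypothesis, 0 is not in the convex hull of the compact set $\{y\in\mathbb S:\langle p(y),a\rangle\ge2\varepsilon\}$. So some linear hyperplane $W$ misses this set. Then $y_0\notin W$, and by oddness $|\langle p(w),a\rangle|<2\varepsilon$ for all nonzero $w\in W$.

For such $w$, let $q(w)$ be the normalized projection of $p(w)$ onto $a^\perp$, so that $q(w)=p(w)+\mathcal O(\varepsilon)$. For $v\in W$ define

$$G(v)=\frac{p(y_0+v)}{\langle p(y_0+v),a\rangle}-a\ \in a^\perp,$$

with $\|G(v)\|=\infty$ if the denominator is zero. Then $G(0)=0$, and $\|G\|$ is continuous with values in $[0,\infty]$. Since $p$ is onto, every unit vector of $a^\perp$ is a value of $G$.

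**Step 2: parallelograms.** Let $s,w\in W$ with $w\ne0$ and $\|G(s)\|\le5$, and put $\pi=p(y_0+s+w)$. Apply (9) to $y_0+s$, $w$ and $y_0+s+w$. This gives

$$\|(a+G(s))\wedge q(w)\wedge\pi\|=\mathcal O(\varepsilon),\qquad\text{while}\qquad\|(a+G(s))\wedge q(w)\|\ge1.$$

So $\pi$ is within $\mathcal O(\varepsilon)$ of the span of $a+G(s)$ and $q(w)$. The inner product with $a$ identifies the first coefficient:

$$\pi-\langle\pi,a\rangle(a+G(s))\in\mathbb R\,q(w)+\mathcal O(\varepsilon).\tag{10}$$

If also $\|G(s+w)\|\le5$, we can divide by $\langle\pi,a\rangle$ and get

$$G(s+w)-G(s)\in\mathbb R\,q(w)+\mathcal O(\varepsilon).\tag{11}$$

Now suppose that $G(s)$, $G(s+v)$ and $G(s+w)$ have norm at most 5, and that $\|q(v)\wedge q(w)\|\ge\frac14$. We claim that

$$G(s+v+w)=G(s+v)+G(s+w)-G(s)+\mathcal O(\varepsilon).\tag{12}$$

Let $\Phi=G(s+v)+G(s+w)-G(s)$ and $\pi=p(y_0+s+v+w)$. By (10) at $(s+v,w)$ and (11) at $(s,w)$, the vector $\pi-\langle\pi,a\rangle(a+\Phi)$ is within $\mathcal O(\varepsilon)$ of the line $\mathbb Rq(w)$. By symmetry, it is also within $\mathcal O(\varepsilon)$ of $\mathbb Rq(v)$. The angle between these lines is bounded below, so the vector is $\mathcal O(\varepsilon)$.

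Since $\|\pi\|=1$ and $\|\Phi\|\le15$, the number $|\langle\pi,a\rangle|$ is bounded below. Dividing by $\langle\pi,a\rangle$ proves (12).

**Step 3: additivity.** We show that

$$\|G(v)\|,\|G(w)\|\le1\quad\Longrightarrow\quad G(v+w)=G(v)+G(w)+\mathcal O(\varepsilon).\tag{13}$$

Assume $v,w\ne0$. If $\|q(v)\wedge q(w)\|\ge\frac14$, use (12) with $s=0$.

Otherwise, since $d\ge3$, choose a unit vector $\xi\in a^\perp$ orthogonal to $q(v)$, and choose $e\in W$ with $G(e)=\xi$. By (11), $q(e)=\pm\xi+\mathcal O(\varepsilon)$. Also $|\langle\xi,q(w)\rangle|<\frac14$. So (12) gives

$$G(w+e)=G(w)+\xi+\mathcal O(\varepsilon).$$

This vector has norm at most $2+\mathcal O(\varepsilon)$. By (11) applied to $G(w)$, its inner product with $\xi$ is at least $\frac34-\mathcal O(\varepsilon)$. Hence $w+e\ne0$, and (11) gives $|\langle q(w+e),\xi\rangle|\ge\frac14$. It follows that $\|q(v)\wedge q(w+e)\|\ge\frac14$.

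Apply (12) twice more, first with base $0$ and sides $v,\ w+e$, and then with base $w+e$ and sides $v,\ -e$:

$$G(v+w+e)=G(v)+G(w+e)+\mathcal O(\varepsilon),$$
$$G(v+w)=G(v+w+e)+G(w)-G(w+e)+\mathcal O(\varepsilon).$$

Adding these proves (13).

**Step 4: homogenization.** Let $0\ne v\in W$. As $r\to\infty$ we have $p(y_0+rv)\to p(v)$, so eventually $\|G(rv)\|>1$. Let $r(v)$ be the first $r>0$ with $\|G(rv)\|=1$. Define

$$H_0(v)=G(r(v)v)/r(v),\qquad H_0(0)=0.$$

This map is positively homogeneous, and $\|H_0(v)\|=1/r(v)$. It is Borel because $r$ is lower semicontinuous. We claim that

$$\|H_0(v)\|\le1\quad\Longrightarrow\quad G(v)=H_0(v)+\mathcal O(\varepsilon).\tag{14}$$

We use Hyers' doubling argument [17]. Every such $v$ equals $sv_1$ with $s\in[0,1]$ and $r(v_1)=1$. The function $\phi(s)=G(sv_1)-sG(v_1)$ is bounded on $[0,1]$. By (13),

$$\phi(2s)=2\phi(s)+\mathcal O(\varepsilon)\quad(s\le\tfrac12),\qquad\phi(s)+\phi(1-s)=\mathcal O(\varepsilon).$$

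Hence $\sup\|\phi\|\le\frac12\sup\|\phi\|+\mathcal O(\varepsilon)$, which proves (14).

Next, let $\|H_0(v)\|+\|H_0(w)\|=\frac12$. For $s\in[0,1]$, (13) and (14) give

$$G(s(v+w))=sH_0(v)+sH_0(w)+\mathcal O(\varepsilon).$$

This has norm below 1, so $\|H_0(v+w)\|\le1$. Then (14) yields $H_0(v+w)=H_0(v)+H_0(w)+\mathcal O(\varepsilon)$. By homogeneity, $H_0$ satisfies (7) with $\epsilon=\mathcal O(\varepsilon)$.

Taking $w=-v$ shows that the odd part $H(v)=\frac12(H_0(v)-H_0(-v))$ differs from $H_0(v)$ by $\mathcal O(\varepsilon)\|H_0(v)\|$. So $H$ also satisfies (7) with $\epsilon=\mathcal O(\varepsilon)$. Lemma B.1 gives a linear map $P:W\to a^\perp$ with

$$\|Pv-H_0(v)\|=\mathcal O(\varepsilon\log d)\,\|H_0(v)\|.\tag{15}$$

In particular, $P$ is injective. Setting $Py_0=a$ extends it to an invertible map of $\mathbb R^d$.

**Step 5: from a cap to the sphere.** Put $\tilde p=p\circ P^{-1}$. This map still satisfies (9). By (14) and (15), $G(P^{-1}\xi)=\xi+\mathcal O(\varepsilon\log d)$ for all $\xi\in a^\perp$ with $\|\xi\|\le\frac12$. Therefore

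$$\tilde p(z)=\pm z/\|z\|+\mathcal O(\varepsilon\log d)\qquad\text{whenever }\|z-a\|\le\tfrac13.$$

Given $y\in\mathbb S$, choose a unit vector $e$ orthogonal to $y$ and $\tilde p(y)$, with $\langle e,a\rangle\ge0$. Put $z_1=a+e/6$ and $z_2=z_1+y/6$. Applying (9) to $z_1,z_2,y$ gives

$$\mathcal O(\varepsilon\log d)=\|z_1\wedge z_2\wedge\tilde p(y)\|=\tfrac16\|z_1\wedge y\wedge\tilde p(y)\|\ge\tfrac1{36}\|y\wedge\tilde p(y)\|.$$

So $\tilde p(y)=\pm y+\mathcal O(\varepsilon\log d)$ on all of $\mathbb S$. The sign is constant by continuity, and it is positive because $\tilde p(a)=a$. Since $p(y)=\tilde p(Py)$, the theorem follows. ∎

## C Proof of Theorem 5.3

Write $r^k=x^k-x^\star$ and $\Delta_k=\langle\nabla f(x^k),r^k\rangle\ge f(x^k)-f^\star$. Smoothness and convexity give

$$\|\nabla f_i(x^k)\|^2\le L\langle\nabla f_i(x^k),r^k\rangle,\qquad\sum_iw_i\|\nabla f_i(x^k)\|^2\le L\Delta_k.\tag{16}$$

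**Lemma C.1.** *Let $\alpha>0$, $\beta\ge0$ and $x^{k+1}=x^k-\frac\alpha{16L}u^k$. Suppose that, conditionally on the past,*

$$\mathbf E\langle u^k,r^k\rangle\ge\alpha\Delta_k-\beta L\|r^k\|^2,\qquad\mathbf E\|u^k\|^2\le16L\Delta_k.$$

*Put $\theta=(1+\alpha\beta/8)^{-1}$. Then the average $\bar x^K$ of $x^0,\dots,x^{K-1}$ with weights proportional to $\theta^k$ satisfies*

$$\mathbf Ef(\bar x^K)-f^\star\le\Big(\frac{16}{\alpha^2K}+\frac{2\beta}\alpha\Big)LR^2.$$

*Proof.* Expanding the square gives

$$\mathbf E\|r^{k+1}\|^2\le\theta^{-1}\mathbf E\|r^k\|^2-\frac{\alpha^2}{16L}\mathbf E\Delta_k.\tag{17}$$

Multiply by $\theta^{k+1}$ and sum over $k<K$. Bernoulli's inequality gives $\sum_{k<K}\theta^{k+1}\ge K/(1+K\alpha\beta/8)$, and convexity of $f$ finishes the proof. ∎

*Proof of Theorem 5.3.* If $b\ge\gamma/6$, take $P=0$. The first bound holds because $f(0)-f^\star\le LR^2/2$, and the second claim is vacuous.

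Otherwise take $P$ from Lemma 4.2, and put $\alpha=1/(48\delta^2)$. Let $v=\nabla f_i(x^k)\ne0$. By (3), the ratio $\lambda=\|Pm(v)\|/\|v\|$ lies in $[2\alpha,2]$. The unit vectors along $Pm(v)$ and $v$ are within $\sqrt2\,b$ of each other. Using (16) and Young's inequality,

$$\langle Pm(v),r^k\rangle\ge\lambda\big(\langle v,r^k\rangle-\sqrt2\,b\|v\|\|r^k\|\big)\ge\lambda\big(\tfrac12\langle v,r^k\rangle-b^2L\|r^k\|^2\big).$$

So $u^k=Pg(x^k)$ satisfies the first hypothesis of Lemma C.1 with $\beta=2b^2$. It satisfies the second because $\mathbf E\|u^k\|^2\le4L\Delta_k$. This proves the first bound.

Under strong convexity, $\Delta_k\ge\mu\|r^k\|^2$. The condition $384\delta^2b^2\le\mu/L$ says that $\alpha\beta/8\le\alpha^2\mu/(32L)$. So (17) contracts by the factor $1-\alpha^2\mu/(32L)$. ∎

## D Proof of Theorem 6.3

Write $m=m_{\log}$. Let $\Omega(v)_j=v_j\log(\|v\|/|v_j|)$ be the Kalton–Peck map, with the value 0 when $v_j=0$.

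### D.1 Contraction and approximate additivity

For a unit vector $v$, coordinate $j$ is dropped with probability at most $\log(1/|v_j|)/\log d$. The entropy of the distribution $(v_j^2)_j$ is at most $\log d$. By scaling, for every $v$,

$$\mathbf E\|\mathcal C_{\log}(v)-v\|^2\le\tfrac12\|v\|^2,\qquad\langle m(v),v\rangle\ge\tfrac12\|v\|^2.\tag{18}$$

So $\mathcal C_{\log}\in\mathbb B(2)$, and $m\in\mathbb B(2)$ by Jensen's inequality. Homogeneity is clear from the formula for $m$.

**Lemma D.1.** *For all vectors $v_1,\dots,v_n$,*

$$\Big\|m\Big(\sum_iv_i\Big)-\sum_im(v_i)\Big\|\le\frac3{\log d}\sum_i\|v_i\|.$$

*Proof.* Put $v=\sum_iv_i$ and $\Sigma=\sum_i\|v_i\|$. For $y\in\mathbb R^d$ and $z\in\mathbb C$, define

$$F_y(z)_j=\operatorname{sign}(y_j)\,\|y\|\,(|y_j|/\|y\|)^{2z},$$

with the value 0 when $y_j=0$. Then $\|F_y(z)\|_\infty\le\|y\|$ when $\operatorname{Re}z=0$, and $\|F_y(z)\|_1\le\|y\|$ when $\operatorname{Re}z=1$. Also $F_y(\frac12)=y$ and $F_y'(\frac12)=-2\Omega(y)$.

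For a unit vector $u$, consider

$$\phi(z)=\sum_j\Big(F_v(z)-\sum_iF_{v_i}(z)\Big)_jF_u(1-z)_j.$$

This function is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. It vanishes at $\frac12$, and $|\phi|\le2\Sigma$ on the boundary. The maximum principle for $\phi(z)/(z-\frac12)$ gives $|\phi'(\frac12)|\le4\Sigma$. As $u$ is arbitrary,

$$\Big\|\Omega(v)-\sum_i\Omega(v_i)\Big\|\le2\Sigma.$$

Finally, $m(y)=y-(\Omega(y)-T(y))/\log d$, where $T(y)_j=y_j\log_+\frac{\|y\|}{d|y_j|}$. Each entry of $T(y)$ is at most $\|y\|/(2d)$ in absolute value, so $\|T(y)\|\le\|y\|/2$. Thus $T$ adds at most $\Sigma$ to the bound. ∎

### D.2 Part 1

Given a cancellation (4), absorb the weights into the $v_i$. By (18) and Lemma D.1,

$$\frac t2\sum_i\|v_i\|\le\frac12\Big\|\sum_iv_i\Big\|\le\Big\|m\Big(\sum_iv_i\Big)\Big\|\le\frac3{\log d}\sum_i\|v_i\|.$$

Hence $\tau\le6/\log d$.

To bound $b$ from below, let $e$ be a uniformly random standard basis vector. Let $s$ vanish in that coordinate and have independent uniform entries $\pm(d-1)^{-1/2}$ elsewhere. Then $\mathbf E\,ee^\top=\mathbf E\,ss^\top=I/d$ and $\mathbf E\,es^\top=0$. We have $m(e+s)=\pi_1e+\pi_2s$, where

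$$\pi_1=1-\frac{\log2}{2\log d},\qquad\pi_2=1-\frac{\log(2d-2)}{2\log d}.$$

For every matrix $P$ it follows that

$$\mathbf E\langle Pm(e+s),e\pm s\rangle=(\pi_1\pm\pi_2)\operatorname{tr}(P)/d.$$

Suppose that $Pm(v)$ is nonzero and makes an angle at most $\vartheta<\pi/2$ with $v$, for all $v\ne0$. The identity with the plus sign gives $\operatorname{tr}P>0$. The vectors $e+s$ and $e-s$ are orthogonal and of equal length, so

$$\langle Pm(e+s),e-s\rangle\le\tan\vartheta\,\langle Pm(e+s),e+s\rangle.$$

Taking expectations and using $\pi_1+\pi_2\le\frac32$,

$$\tan\vartheta\ge\frac{\pi_1-\pi_2}{\pi_1+\pi_2}\ge\frac{\log(d-1)}{3\log d}\ge0.21.$$

Hence $b\ge1/5$.

### D.3 Part 2

At any point $x$, put $\Sigma=\sum_iw_i\|\nabla f_i(x)\|$. Since the workers share a minimizer,

$$\max\{\Sigma^2,\ \mathbf E\|g(x)\|^2\}\le\sum_iw_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^\star)\le\kappa\|\nabla f(x)\|^2.$$

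Lemma D.1 and the bound on $\kappa$ give $\|V(x)-m(\nabla f(x))\|\le\frac14\|\nabla f(x)\|$. With (18), this yields $\langle V(x),\nabla f(x)\rangle\ge\frac14\|\nabla f(x)\|^2$.

By smoothness, one step decreases $f$ in expectation by at least

$$\Big(\frac\eta4-\frac{L\kappa\eta^2}2\Big)\|\nabla f(x)\|^2=\frac{\|\nabla f(x)\|^2}{32L\kappa}\ge\frac{f(x)-f^\star}{16\kappa^2}.$$

### D.4 Part 3

Put $\epsilon=3/\log d$. If $\epsilon>\frac14$, the output 0 suffices.

Otherwise, the server chooses $u^k$ to minimize $\|m(u)-V(x^k)\|$ over $u$. A minimizer exists because $m$ is continuous and $\|m(u)\|\ge\|u\|/2$. Let $v=\nabla f(x^k)$ and $z=u^k-v$, and let $\Sigma$ be as in D.3 at the point $x^k$.

Lemma D.1 gives $\|m(v)-V(x^k)\|\le\epsilon\Sigma$, so $\|m(u^k)-m(v)\|\le2\epsilon\Sigma$. A second application gives

$$\tfrac12\|z\|\le\|m(z)\|\le2\epsilon\Sigma+\epsilon(\|z\|+\|v\|).$$

Since $\|v\|\le\Sigma$, we get $\|z\|\le12\epsilon\Sigma$ and $\|u^k\|\le4\Sigma$. By (16), $\Sigma^2\le L\Delta_k$, and therefore

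$$\langle u^k,r^k\rangle\ge\Delta_k-12\epsilon\sqrt{L\Delta_k}\,\|r^k\|\ge\tfrac12\Delta_k-72\epsilon^2L\|r^k\|^2.$$

Lemma C.1 with $\alpha=\frac12$ and $\beta=72\epsilon^2$ completes the proof. ∎

## E Proof of Theorem 7.1

### E.1 A lemma in three dimensions

**Lemma E.1.** *Let $m:\mathbb R^3\to\mathbb R^3$ be homogeneous and satisfy (3). Suppose that*

$$\det(u,v,w)\,\det(m(u),m(v),m(w))\ge0\qquad\text{for all }u,v,w.$$

*Then the product is positive whenever $u,v,w$ are linearly independent.*

*Proof.* **Independent pairs have independent images.** Suppose not. After rescaling, $m(u_1)=m(u_2)=y$ for two vectors spanning a plane $\Lambda$.

Let $v\notin\Lambda$ and $w=v+s(u_1+ju_2)$, with $s\ne0$ and $j\in\{1,2\}$. The determinants $\det(u_1,v,w)$ and $\det(u_2,v,w)$ are nonzero and have opposite signs. Hence $\det(y,m(v),m(w))=0$.

Consider the open set $O=\{v\notin\Lambda:|\langle v,y\rangle|<\gamma\|v\|\|y\|\}$. On $O$, the vectors $y$ and $m(v)$ span a plane, by (3). This plane does not change when $v$ is rescaled, or moved inside $O$ along $u_1+u_2$ or $u_1+2u_2$. It is therefore locally constant on $O$.

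Since $\langle u_1,y\rangle>0$, we have $y^\perp\ne\Lambda$. So $y^\perp\setminus\Lambda$ consists of two opposite open half-planes inside $O$, and the plane is constant on their union. Its unit normal $\nu$ lies in $y^\perp$. A unit vector $v\in y^\perp\setminus\Lambda$ with $\|v-\nu\|<\gamma$ then satisfies $\langle m(v),v\rangle<\gamma\|m(v)\|$, contradicting (3).

**Independent triples have independent images.** Suppose that $u_1,u_2,u_3$ is a basis with dependent images. By the first part, the images span a plane $\Pi$, and we may rescale so that $m(u_1)+m(u_2)+m(u_3)=0$.

Call $v$ *mixed* if its coordinates in this basis include both a positive and a negative one. For a mixed $v$, there is a vector orthogonal to $v$ that has positive inner product with each $u_i$. Write it as $v\times w$.

The three numbers $\det(m(u_i),m(v),m(w))$ are nonnegative and sum to zero, so they all vanish. Since $m(v)$ and $m(w)$ are independent, they span $\Pi$. Thus $m(v)\in\Pi$ for every mixed $v$.

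Let $\nu$ be a unit normal of $\Pi$. The mixed vectors form an open set, so we can pick a mixed $v$ not parallel to $\nu$ and a mixed $w=v+s\nu$ with $s\ne0$. Then $m(v)\times m(w)=\lambda\nu$ with $\lambda\ne0$.

For small $r>0$, put $\nu_\pm=\nu\pm r\,v\times w$. The determinants $\det(\nu_\pm,v,w)$ have opposite signs. But

$$\det(m(\nu_\pm),m(v),m(w))=\lambda\langle m(\nu_\pm),\nu\rangle,$$

and by (3) both of these have the sign of $\lambda$. This contradicts the hypothesis. ∎

### E.2 A triple with negative determinant

We claim that $\det[\langle a_i,m(a_j)\rangle]_{i,j\le3}<0$ for some $a_1,a_2,a_3$. Suppose that all these determinants are nonnegative. We show that $b=0$.

Let $E$ be a three-dimensional subspace. For $v\in E$, let $m_E(v)$ be the orthogonal projection of $m(v)$ onto $E$. Then $m_E$ is a deterministic homogeneous compressor in $\mathbb B(\delta)$ on $E$. For $a_i\in E$, the determinant above equals

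$$\det(a_1,a_2,a_3)\,\det(m_E(a_1),m_E(a_2),m_E(a_3)).$$

By Lemma E.1, $\langle u,v\times w\rangle>0$ implies $\langle m_E(u),m_E(v)\times m_E(w)\rangle>0$. So $m_E$ has no cancellation. Theorem 4.4 and Lemma 4.2 give $m_E(v)=\lambda_E(v)A_Ev$ with $A_E$ invertible.

Now fix a plane $\Lambda$, and define $m_\Lambda$ in the same way. Take a unit vector $z\perp\Lambda$ and put $E=\Lambda+\mathbb Rz$. On $\Lambda$ we then have $m_\Lambda(v)=\lambda_E(v)Bv$ for a linear map $B:\Lambda\to\Lambda$, which is invertible by (3). Moreover,

$$\langle m(v),z\rangle=\langle A_EB^{-1}m_\Lambda(v),z\rangle.$$

Letting $z$ run over an orthonormal basis of $\Lambda^\perp$, we see that $m(v)$ is an injective linear function of $m_\Lambda(v)$ on $\Lambda$. So $m$ maps each line of the projective space $\mathbb{RP}^{d-1}$ bijectively onto a line.

The induced map of $\mathbb{RP}^{d-1}$ is therefore injective, and its image is a projective subspace. By (3), no nonzero vector is orthogonal to that image, so the map is onto.

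The fundamental theorem of projective geometry [18] states that, for $d\ge3$, every bijection of $\mathbb{RP}^{d-1}$ taking lines onto lines is induced by an invertible matrix. Thus $m(v)=\lambda(v)Av$ with $\lambda(v)\ne0$. By (3), $\lambda(v)\langle Av,v\rangle>0$ for $v\ne0$. The continuous function $\langle Av,v\rangle$ then has constant sign, and so does $\lambda$. Hence $b=0$, and the claim follows.

### E.3 The divergent problem

A real $3\times3$ matrix with negative determinant has a negative eigenvalue. The matrix

$$M=\frac13\sum_{i=1}^3m(a_i)a_i^\top$$

has the same nonzero eigenvalues as $\frac13[\langle a_i,m(a_j)\rangle]$. So there are $x^\star\ne0$ and $\rho>0$ with $Mx^\star=-\rho x^\star$. Since $Mx^\star\ne0$, we have $f(0)>0$.

By homogeneity, $V(x)=M(x-x^\star)$ for all $x$. Therefore

$$\mathbf Ex^{k+1}-x^\star=(I-\eta_kM)(\mathbf Ex^k-x^\star).$$

Since $x^0-x^\star=-x^\star$, this gives the formula for $\mathbf Ex^K$. Jensen's inequality gives the bound on $\mathbf Ef(x^K)$.

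If $\mathcal C$ is deterministic, the iterates stay on the line $\mathbb Rx^\star$. Adding $\frac12\operatorname{dist}(x,\mathbb Rx^\star)^2$ to each $f_i$ changes no value or gradient on that line, and it makes $f$ strongly convex. ∎
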